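# How Accurate Can Sequential Quasi-Monte Carlo Be? A Reverse Koksma–Hlawka Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the error of SQMC (sequential quasi-Monte Carlo) can be reduced by the choice of its point sets. We consider the bootstrap algorithm with $N$ particles at a fixed horizon, for smooth non-degenerate models on $[0,1]^d$, $d\ge2$, with Gaussian observation noise. The criterion is the mean square error of the filtering mean or of the likelihood, averaged over the data.

For every such model, and all independently randomised point sets that are never worse than Monte Carlo by more than a constant factor, this error is at least of order $N^{-1-2/d}$. After one step, the same exponent limits all low-discrepancy point sets, randomised or not.

For $d\ge3$, less uniform point sets do better. For each $\alpha\in(0,1]$ we construct point sets of discrepancy at most $N^{-\alpha+o(1)}$ with which the unmodified algorithm has error $O(N^{-2+\alpha(1-2/d)+\epsilon})$. After one step this exponent is optimal among point sets with a nearly stratified first coordinate, in the worst case over smooth ways of simulating the initial state. Finally, for $d\ge3$ and one step, a data-independent order other than Hilbert's reaches $O(N^{-1-3/(d+1)+\epsilon})$ with low-discrepancy point sets.

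Key-words: Discrepancy; Hilbert curve; Lower bounds; Particle filtering; Randomised quasi-Monte Carlo; Resampling

## 1 Introduction

SQMC (Gerber and Chopin, 2015) is a particle filter driven by QMC (quasi-Monte Carlo) or RQMC (randomised QMC) point sets. At each iteration the particles are sorted along the Hilbert curve. The first coordinate of each point then selects an ancestor, and the other $d$ coordinates move it. With scrambled nets, the MSE (mean square error) is $o(N^{-1})$. In their conclusion, Gerber and Chopin ask for a finer rate and report the conjecture $O(N^{-1-2/d})$, which they attribute to He and Owen.

The algorithm leaves the point sets to the user. In ordinary integration this freedom is worth a great deal, since higher-order nets reach any polynomial rate on sufficiently smooth integrands (Dick, 2008, 2011). In this work we ask what it is worth in SQMC.

### 1.1 Known error rates

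He and Owen (2016) obtained the rate $N^{-1-2/d}$ for stratified integration along the Hilbert curve; see He and Zhu (2019) for lower bounds in that setting. Gerber, Chopin and Whiteley (2019) bounded the variance of Hilbert-ordered stratified resampling by $O(N^{-1-1/d})$.

The closest work is that of Li, Wang, Deng and Liu (2022). They improved the last bound to $O(N^{-1-2/d})$. They also showed that no other order improves it for stratified resampling, in the worst case over particles, weights and Lipschitz test functions. For SQMC they designed point sets with MSE $O(N^{-1-4/\{d(d+4)\}})$ under Lipschitz assumptions. For the related array-RQMC algorithm, see L'Ecuyer, Lécot and Tuffin (2008) and Du, Dick, Pan and Zhu (2026).

These lower bounds concern independent draws in distinct strata, whose variances add up. They leave open whether a lattice rule, a higher-order net or an antithetic design could make the errors of different strata cancel on a smooth model.

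### 1.2 Overview of the results

We show that no such cancellation is available. Consider any smooth non-degenerate model on the cube with Gaussian observation noise, and the MSE averaged over the data. No RQMC point sets with a Monte Carlo variance guarantee improve on $N^{-1-2/d}$. After one step, no low-discrepancy point sets improve on its exponent (Theorem 2).

The cause is uniformity itself. Resampling rounds the weights to multiples of $1/N$. We bound the resulting error from below by the sum of squared distances between consecutive particles (Theorem 1), and this sum is large when the particles are well spread. For one step of the filter and point sets of discrepancy at most $D$, this leads to
$$\mathrm{MSE}\ \ge\ c\,N^{-2}D^{-(1-2/d)} . \tag{1}$$
Here the first coordinate is assumed nearly stratified, and the MSE is the worst case over a bounded family of smooth ways to simulate the initial state (Theorem 3). The Koksma–Hlawka inequality bounds an error from above by the discrepancy. For $d\ge3$, (1) bounds it from below by a negative power of the discrepancy.

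Inequality (1) is attained up to a factor $N^\epsilon$ for every $D=N^{-\alpha}$, $0<\alpha<1$ (Theorem 4). In particular, on smooth models and at any fixed horizon, suitably coarse point sets give SQMC an MSE of $O(N^{-2+\epsilon})$ in every dimension.

Lastly, the optimality of the Hilbert order for stratified resampling does not extend to general point sets. For $d\ge3$ and one step, changing the order and the point sets together beats $N^{-1-2/d}$ while keeping the discrepancy low (Theorem 5).

### 1.3 Background, plan and notations

The proof of Theorem 1 follows the strategy of Roth (1954), which is to test the error against a sum of nearly orthogonal oscillating functions. Our functions oscillate in the space of observations, where the problem resembles half-plane discrepancy (Alexander, 1990; Chazelle, Matoušek and Sharir, 1995). The random placement used for Theorem 3 is in the spirit of lower bounds for universal travelling salesman tours (Hajiaghayi, Kleinberg and Leighton, 2006). The constructions use the digit interlacing of Dick (2008, 2011) and the local reflections of Haber (1967). Giving each ancestor several well-spread descendants is an idea found in Li et al. (2022).

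Section 2 describes the setting. Section 3 states the lower bounds and Section 4 the constructions. Section 5 concludes. All proofs are in the Appendix.

We write $|\cdot|$ for Euclidean and Hilbert space norms, $B(a,b)$ for the open ball of centre $a$ and radius $b$, and $D^\star$ for the star discrepancy. Smooth means $C^\infty$ up to the boundary. Positive constants $c$ and $C$ may change from line to line and never depend on $N$.

## 2 SQMC and its point sets

### 2.1 State-space models

Let $d\ge2$, $\mathcal X=[0,1]^d$, $\sigma>0$, and
$$x_0=\Gamma_0(v_0),\qquad x_t=\Gamma_t(x_{t-1},v_t),\qquad y_t=x_t+\sigma\nu_t .$$
The $v_t$ are uniform on $[0,1]^d$, the $\nu_t$ are standard Gaussian, and all are independent. Let $m_0$ be the law of $x_0$, let $m_t$ be the transition kernel, and write $m_t\varphi(x)=\int\varphi(\Gamma_t(x,v))\,dv$. We call the model *regular* if:

- **(R1)** each $\Gamma_t$ is smooth;
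- **(R2)** $m_0$ and $m_t(x,\cdot)$ have densities bounded above and away from zero, uniformly in $x$;
- **(R3)** for $t\ge1$, $x\in\mathcal X$ and $e\in\mathbb R^d\setminus\{0\}$, some smooth $\varphi$ has $e\cdot\nabla(m_t\varphi)(x)\ne0$.

Condition (R3) says that the transition depends on all $d$ directions of the previous state. A regular example is a uniform $m_0$ with transition density $\prod_i\{1+\frac12(2x_i-1)(2x_i'-1)\}$ from $x$ to $x'$, simulated by inversion.

### 2.2 The Hilbert curve

Let $H:[0,1]\to\mathcal X$ be the Hilbert curve, and let $h$ be a measurable map with $H\circ h=\mathrm{id}$. We call $h(x)$ the index of $x$. We use two standard properties.

**(H1)** For each $k$, $H$ maps the $2^{dk}$ closed dyadic intervals of length $2^{-dk}$ onto the $2^{dk}$ closed dyadic cubes of side $2^{-k}$. It preserves Lebesgue measure, and $|H(s)-H(s')|\le C|s-s'|^{1/d}$.

We write $I_Q$ for the interval mapped onto the cube $Q$. Every interior point of $Q$ has its index in $I_Q$.

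**(H2)** With a suitable labelling of the axes, $H_1\le\frac12$ on $[0,\frac12]$ and $H_1\ge\frac12$ on $[\frac12,1]$. Also $H_2\ge\frac12$ on $[\frac14,\frac34]$, $H_2\le\frac12$ elsewhere, and $H_2(0)=H_2(1)=0$.

Property (H2) is the familiar U shape. It holds in all dimensions for the usual construction, which visits subcubes in Gray code order (Butz, 1971).

### 2.3 The algorithm and its risk

Let $G_y(x)=\exp\{(y\cdot x-|x|^2/2)/\sigma^2\}$, which is the likelihood up to a factor free of $x$.

At time $0$, SQMC takes points $u_0^{1:N}$ in $[0,1)^d$ and sets $x_0^n=\Gamma_0(u_0^n)$. At time $t\ge1$ it takes a set $u_t^{1:N}$ of points $(u^n,v^n)\in[0,1)\times[0,1)^d$ and performs three steps.

1. Relabel the particles $x_{t-1}^{1:N}$ by increasing index, and give them normalised weights $W^i\propto G_{y_{t-1}}(x_{t-1}^i)$.
2. Set $a^n=\min\{l\ge1:W^1+\dots+W^l\ge u^n\}$.
3. Set $x_t^n=\Gamma_t(x_{t-1}^{a^n},v^n)$.

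Fix $T\ge1$. The filtering mean $\mu_T=\mathbb E[x_T\mid y_{0:T}]$ and the normalising constant $Z_T$ are estimated by
$$\mu_T^N=\frac{\sum_nG_{y_T}(x_T^n)\,x_T^n}{\sum_nG_{y_T}(x_T^n)},\qquad Z_T^N=\prod_{t=0}^T\frac1N\sum_{n}G_{y_t}(x_t^n).$$
The *risk* $\mathcal R_N$ denotes either $\mathbb E|\mu_T^N-\mu_T|^2$ or $\mathbb E(Z_T^N/Z_T-1)^2$. Every result holds for both. The expectation is over data drawn from the model and over the point sets, which are independent of the data.

### 2.4 Conditions on the point sets

Let $1/N\le r_N\to0$. We measure uniformity in one of two ways.

**(V)** The point sets are independent across $t$, and each point is uniform. For every $f\in L_2$, the average of $f$ over a point set has variance at most $r_N\{\int f^2-(\int f)^2\}$.

**(D)** Almost surely, $D^\star(u_t^{1:N})\le r_N$ for each $t$.

Condition (V) is the variance hypothesis of Gerber and Chopin (2015, Theorem 6). Scrambled nets satisfy it with $r_N=C/N$. Condition (D) allows deterministic point sets and any dependence across time.

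For a point set in $[0,1)^{1+d}$, let $N_i$ be the number of first coordinates in $[(i-1)/N,i/N)$, and put
$$\kappa=\frac1N\sum_{i=1}^NN_i^2\ \ge1 .$$
A stratified first coordinate gives $\kappa=1$. We call it *nearly stratified* when $\kappa$ is bounded.

## 3 Lower bounds

### 3.1 Preliminary result: the cost of resampling

Our main tool is a deterministic inequality for one iteration, viewed as a function of the observation that sets the weights.

Let $q$ be a law on $\mathcal X$ with density bounded above and away from zero. Let $x^1,\dots,x^N$ have indices $h^1\le\dots\le h^N$. Define
$$W^i(y)=\frac{G_y(x^i)}{\sum_kG_y(x^k)},\qquad S_l(y)=\sum_{i\le l}W^i(y),\qquad a^n(y)=\min\{l\ge1:S_l(y)\ge u^n\}.$$
For an interval $I$, define also
$$\Delta=\sup_s\Big|\frac{\#\{i:h^i\le s\}}N-q(h\le s)\Big|,\qquad \mathcal E=\sum_{j:\ h^j,\,h^{j+1}\in I}|x^{j+1}-x^j|^2 .$$
Let $g$ be a smooth map from $\mathbb R^d\times\mathcal X\times[0,1]^d$ to a Hilbert space, and put
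$$\bar g(y,x)=\int g(y,x,v)\,dv,\qquad A(y)=\frac1N\sum_{n=1}^Ng\big(y,x^{a^n(y)},v^n\big).$$

**Theorem 1.** *Assume that the derivative $\partial_x\bar g$ is everywhere injective. There exist a ball $U\subset\mathbb R^d$, an open interval $I\subset(0,1)$ and $\varepsilon>0$, depending only on $q$, $g$ and $\sigma$, such that for each $C_f$ there is $c>0$ with the following property. If $\Delta\le\varepsilon$, the points $(u^n,v^n)$ have $D^\star\le\varepsilon$, $\|f\|_{C^3(U)}\le C_f$ and $K\ge\max(\kappa,1/\mathcal E)$, then*
$$\int_U|A(y)-f(y)|^2\,dy\ \ge\ c\,K^{-9}N^{-2}\,\mathcal E .$$

The proof is in Appendix A.1.

Informally, each time $S_j(y)$ crosses one of the $u^n$, an offspring passes between $x^j$ and $x^{j+1}$. The level sets of $S_j$ and $S_l$ turn out to be transversal. The jumps due to distinct pairs of particles therefore cannot cancel, however the points are chosen.

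### 3.2 The rate $N^{-1-2/d}$

**Theorem 2.** *Consider a regular model. Assume either (V) and $T\ge1$, or (D) and $T=1$. Then*
$$\liminf_{N\to\infty}\ (Nr_N)^{20}\,N^{1+2/d}\,\mathcal R_N>0 .$$
*In particular, $\mathcal R_N\ge cN^{-1-2/d}$ for large $N$ if $r_N=O(1/N)$, and $\mathcal R_N\ge N^{-1-2/d-o(1)}$ if $r_N=N^{-1+o(1)}$.*

The proof is in Appendix A.2.

The bound holds for each regular model separately, so the point sets may be tuned to the model. The second case covers low-discrepancy lattice rules, Halton points and digital nets of any order, with any randomisation that keeps their discrepancy low. Only the last two observations are averaged in the proof. We have not tried to reduce the exponent 20.

### 3.3 A reverse Koksma–Hlawka inequality

The next result gives the correct power of $r_N$.

**Theorem 3.** *Let $T=1$, and consider a regular model with $m_0$ uniform. There is a family $(\Phi_\theta)$ of volume-preserving diffeomorphisms of $\mathcal X$, bounded in $C^k$ for each $k$, with the following property. Let $\mathcal R_N(\theta)$ be the risk when $\Gamma_0=\Phi_\theta$. Take any point sets, not depending on $\theta$, that satisfy (V) or (D) and for which $\kappa$ at time 1 is almost surely bounded by a constant. Then, for large $N$,*
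$$\sup_\theta\mathcal R_N(\theta)\ \ge\ c\,N^{-2}\,r_N^{-(1-2/d)} .$$

The proof is in Appendix A.2.

All the maps $\Phi_\theta$ simulate the same model. They serve to prevent the initial particles from being aligned with the Hilbert curve.

## 4 Constructions

In this section $N$ runs through the powers of two.

### 4.1 Coarser point sets

**Theorem 4.** *Let $\alpha\in(0,1]$, $\epsilon>0$ and $T\ge1$. There exist point sets with bounded $\kappa$ that satisfy (V) with $r_N=CN^{-\alpha}$ and (D) with $r_N=CN^{-\alpha}(\log N)^d$, such that for every model satisfying (R1),*
$$\mathcal R_N=O\big(N^{-2+\alpha(1-2/d)+\epsilon}\big).$$
*The implicit constant depends on the $\Gamma_t$ only through bounds on finitely many derivatives.*

The proof is in Appendix A.3.

The bound is uniform over the family of Theorem 3, so the exponents of Theorems 3 and 4 agree for every $\alpha$. Taking $\alpha=1$ shows that the exponent $1+2/d$ of Theorem 2 is sharp. For $d\ge3$, any regular model and any $T$, point sets satisfying (V) with $r_N=CN^{-\alpha}$ can thus improve on that exponent if and only if $\alpha<1$.

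The construction takes a higher-order net of about $N^\alpha$ points and repeats each point with different first coordinates. The weights are then resolved to order $1/N$, while few of the particles are distinct. The constants grow quickly with $T$ and $1/\epsilon$, and we make no claim of practical gain.

### 4.2 Another order

**Theorem 5.** *Let $T=1$ and $\epsilon>0$. There exist point sets that satisfy (V) with $r_N=C/N$ and (D) with $r_N=C(\log N)^d/N$, and an ordering of the initial particles determined by $u_0^{1:N}$ alone, with the following property. If this ordering replaces the Hilbert sort, then for every model satisfying (R1),*
$$\mathcal R_N=O\big(N^{-1-3/(d+1)+\epsilon}\big).$$

The proof is in Appendix A.3.

Since $3/(d+1)>2/d$ for $d\ge3$, Theorem 2 does not extend to all data-independent orders. The order we use runs through the state space twice, so that the rounding errors of the two passes nearly cancel.

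## 5 Conclusion and future work

For the models considered here, the rate $N^{-1-2/d}$ is a limit on the combination of the Hilbert sort with well-spread particles. Better QMC rules do not remove it. For $d\ge3$, giving up either ingredient can.

Several questions remain. Our lower bounds concern second moments, so they do not exclude gains from medians of independent runs. They do not cover proposals that depend on the data. It would be useful to extend Theorem 5 to every horizon, and to find the best exponent over all data-independent orders. We also do not know whether the gain of Theorem 4 can hold uniformly in time.

## References

Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica* 10, 115–136.

Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families*. IMS.

Butz, A. R. (1971). Alternative algorithm for Hilbert's space-filling curve. *IEEE Trans. Comput.* 20, 424–426.

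Chazelle, B., Matoušek, J. and Sharir, M. (1995). An elementary approach to lower bounds in geometric discrepancy. *Discrete Comput. Geom.* 13, 363–381.

Dick, J. (2008). Walsh spaces containing smooth functions and quasi-Monte Carlo rules of arbitrary high order. *SIAM J. Numer. Anal.* 46, 1519–1553.

Dick, J. (2011). Higher order scrambled digital nets achieve the optimal rate of the root mean square error for smooth integrands. *Ann. Statist.* 39, 1372–1398.

Du, J., Dick, J., Pan, Z. and Zhu, H. (2026). Fixed-horizon error rates for Array-RQMC Metropolis–Hastings. arXiv:2610.36431.

Gerber, M. and Chopin, N. (2015). Sequential quasi Monte Carlo. *J. R. Stat. Soc. B* 77, 509–579. arXiv:1402.4039.

Gerber, M., Chopin, N. and Whiteley, N. (2019). Negative association, ordering and convergence of resampling methods. *Ann. Statist.* 47, 2236–2260.

Haber, S. (1967). A modified Monte-Carlo quadrature II. *Math. Comp.* 21, 388–397.

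Hajiaghayi, M. T., Kleinberg, R. and Leighton, T. (2006). Improved lower and upper bounds for universal TSP in planar metrics. *Proc. SODA*, 649–658.

He, Z. and Owen, A. B. (2016). Extensible grids: uniform sampling on a space filling curve. *J. R. Stat. Soc. B* 78, 917–931.

He, Z. and Zhu, L. (2019). Asymptotic normality of extensible grid sampling. *Stat. Comput.* 29, 53–65.

L'Ecuyer, P., Lécot, C. and Tuffin, B. (2008). A randomized quasi-Monte Carlo simulation method for Markov chains. *Oper. Res.* 56, 958–975.

Li, Y., Wang, W., Deng, K. and Liu, J. S. (2022). Stratification and optimal resampling for sequential Monte Carlo. *Biometrika* 109, 181–194.

Niederreiter, H. (1992). *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM.

Owen, A. B. (1998). Scrambling Sobol' and Niederreiter–Xing points. *J. Complexity* 14, 466–489.

Roth, K. F. (1954). On irregularities of distribution. *Mathematika* 1, 73–79.

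## A Proofs

### A.1 The cost of resampling: Theorem 1

In this section subscripts 1 and 2 on vectors denote coordinates, and $\partial_1,\partial_2,\nabla$ act on $y$. For $y$ in a bounded set, $c\le NW^i(y)\le C$, and each derivative of $NW^i$ is bounded uniformly over $N$ and the particles.

#### A.1.1 Preliminary computations

Let $D_{jl}=\partial_1S_j\,\partial_2S_l-\partial_2S_j\,\partial_1S_l$.

**Lemma 6.** *There exist $y^*\in\mathbb R^d$, $s^*\in(\frac14,\frac34)$ and $c,\varepsilon_0>0$ such that, if $\Delta$, $|y-y^*|$ and $|h^j-s^*|$ are at most $\varepsilon_0$, then*
$$\partial_1S_j(y)\le-c,\qquad |D_{jl}(y)|\ge c\,\frac{\min(|l-j|,\,l,\,N-l)}N\quad\text{for all }l .$$

*Proof.* Let $\pi_y\propto G_yq$. The mean map of this exponential family is a homeomorphism from $\mathbb R^d$ onto $(0,1)^d$ (Brown, 1986, Theorem 3.6). For $\gamma\in(0,\frac18]$, choose $y^*$ so that $\pi_{y^*}$ has mean $z^*=(\frac12,\frac12-\gamma,\frac12,\dots,\frac12)$. Its density $p$ satisfies $0<p_-\le p\le p_+$, with bounds independent of $\gamma$. Put
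$$\omega(s)=\int_0^s\{H(s')-z^*\}\,p(H(s'))\,ds' .$$
Then $\omega(1)=0$, and (H2) gives $\omega_1<0$ on $(0,1)$.

Choose $s_0\in(0,\frac14)$ such that $H_2\le\frac14$ on $[0,s_0]\cup[1-s_0,1]$. On these two intervals $H_2-z_2^*\le-\frac18$, and outside $[\frac14,\frac34]$ we have $H_2-z_2^*\le\gamma$. Fix $\gamma=p_-s_0/(4p_+)$. Then
$$\omega_2\le-p_-s_0/16\ \text{ on }[s_0,\tfrac14],\qquad \omega_2\ge p_-s_0/16\ \text{ on }[\tfrac34,1-s_0]. \tag{2}$$
Hence $\omega_2$ has a zero $s^*\in(\frac14,\frac34)$.

With $\bar x=\sum_iW^ix^i$, differentiation gives
$$\Omega^l:=\sigma^2\nabla S_l=\sum_{i\le l}W^i(x^i-\bar x)=-\sum_{i>l}W^i(x^i-\bar x).$$
Recall that $x^i=H(h^i)$ with $H$ continuous, and that tied indices carry empirical mass at most $2\Delta$. As $\varepsilon_0\to0$, we therefore have $\bar x\to z^*$ and $\max_l|\Omega^l-\omega(h^l)|\to0$, uniformly under the hypotheses. In particular $\Omega^j_1\le-c$, while $\Omega_2^j\to0$.

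For each $l\ne j$ with $l<N$, we now find a vector $\Xi\in\{\Omega^l,\Omega^l-\Omega^j\}$ and a number $k\ge\min(|l-j|,l,N-l)$ such that
$$|\Xi_2|\ge ck/N,\qquad|\Xi_1|\le Ck/N .$$

- If $h^l\in[\frac14,\frac34]$, take $\Xi=\Omega^l-\Omega^j$ and $k=|l-j|$. All particles between $j$ and $l$ satisfy $x_2^i-\bar x_2\ge\gamma/2$.
- If $h^l\le s_0$, take $\Xi=\Omega^l$ and $k=l$. All $i\le l$ satisfy $x_2^i-\bar x_2\le-1/16$.
- If $h^l\ge1-s_0$, take $\Xi=\Omega^l$ and $k=N-l$. The same inequality holds for all $i>l$.
- Otherwise take $\Xi=\Omega^l$ and $k=N$, and use (2).

In each case $\sigma^4D_{jl}=\Omega_1^j\Xi_2-\Omega_2^j\Xi_1$, and the first term dominates once $\varepsilon_0$ is small. ∎

**Lemma 7.** *Let $\Delta\le\varepsilon_0$ and $|h^j-s^*|\le\varepsilon_0$. Let $\phi\in C^3$ have compact support in $B(y^*,\varepsilon_0)$. Let $\chi$ be bounded, supported in an interval of length $2\ell$, and orthogonal to all polynomials of degree at most 2. Then, for bounded Borel $\psi$ and $l\ne j$ with $1\le l<N$,*
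$$\Big|\int\phi\,\chi(S_j)\,dy\Big|\le C\|\phi\|_{C^3}\|\chi\|_\infty\,\ell^4, \tag{3}$$
$$\Big|\int\phi\,\chi(S_j)\,\psi(S_l)\,dy\Big|\le C\|\phi\|_{C^3}\|\chi\|_\infty\|\psi\|_\infty\,\ell^4\Big(\frac N{|l-j|}\Big)^3. \tag{4}$$

*Proof.* The gradients of $S_j$ and $S_l$ do not vanish on the ball, so by mollification we may take $\chi$ and $\psi$ smooth. The moment conditions give $\chi=\Theta'''$, where $\Theta$ is supported in the same interval and $\|\Theta\|_\infty\le C\ell^3\|\chi\|_\infty$.

The vector field $V=(\partial_2S_l,-\partial_1S_l,0,\dots,0)/D_{jl}$ satisfies $V\cdot\nabla S_j=1$ and $V\cdot\nabla S_l=0$. Let $k=\min(|l-j|,l,N-l)$. Replacing $S_l$ by $S_l-S_j$ or $S_l-1$ leaves $D_{jl}$ unchanged, so $\|D_{jl}\|_{C^3}\le Ck/N$. Lemma 6 then gives $\|1/D_{jl}\|_{C^3}\le CN/k$. Since $\|\nabla S_l\|_{C^3}\le C\min(l,N-l)/N$,
$$\|V\|_{C^3}\le C\min(l,N-l)/k\le CN/|l-j| .$$

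Now $\chi(S_j)\psi(S_l)=(V\cdot\nabla)^3\{\Theta(S_j)\psi(S_l)\}$. Because $\partial_1S_j\le-c$, the part of the ball where $\Theta(S_j)\ne0$ has volume at most $C\ell$. Three integrations by parts give (4). For (3), use $V=(1/\partial_1S_j,0,\dots,0)$. ∎

#### A.1.2 Proof of Theorem 1

Let $\Lambda=\partial_x\bar g(y^*,H(s^*))$. By injectivity and continuity, we may choose a ball $U$ centred at $y^*$ and an interval $I\subset(0,1)$ centred at $s^*$, both of radius at most $\varepsilon_0$, and $c_0>0$, such that
$$\langle\Lambda(x-x'),\,\bar g(y,x)-\bar g(y,x')\rangle\ge2c_0|x-x'|^2,\qquad y\in U,\quad x,x'\in H(I). \tag{5}$$
Fix a smooth probability density $w$ with compact support in $U$. Put
$$J=\{j:h^j,h^{j+1}\in I\},\qquad b_l=|x^{l+1}-x^l|,\qquad\zeta_j=\Lambda(x^j-x^{j+1}).$$
The set $J$ is an interval of integers, and $\mathcal E=\sum_{j\in J}b_j^2$. Constants $C_1$, $\varepsilon\le\varepsilon_0$ and a number $\delta\le1$ will be chosen below. Set $\ell=\delta/N$.

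**The test function.** By the Cauchy–Schwarz inequality, for $k\ge1$,
$$\#\{(n,n'):|u^n-u^{n'}|\le k/N\}\le(2k+3)\kappa N. \tag{6}$$
Call a cell $[i\ell,(i+1)\ell)$, $i\in\mathbb Z$, *light* if it contains at most $C_1K$ of the $u^n$. In each light cell choose an open interval $O_i$ of length $\ell/(C_1K+1)$ that contains no $u^n$.

Say that $i$ *captures* $u^n$ if cells $i$ and $i+1$ are light and $u^n$ lies between $O_i$ and $O_{i+1}$. A point is captured at most once. It is captured whenever at most $C_1K$ points lie within $2/N$ of it. By (6), at most $7N/C_1$ points are not captured. Let $\mathcal I$ be the set of $i$ that capture a point, so that $\#\mathcal I\le N$.

For $i\in\mathcal I$, let $z_i=(i+1)\ell$. For $O=O_i$ or $O_{i+1}$, let $P_0,P_1,P_2$ be the orthonormal Legendre polynomials of $O$. The function $1_O(s)\sum_kP_k(s)P_k(z_i)$ is bounded by $CK^3/\ell$. Its integral against any quadratic polynomial is the value of that polynomial at $z_i$. Call these two functions $\beta_i^-$ and $\beta_i^+$ respectively, and set
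$$\chi_i=\ell(\beta_i^+-\beta_i^-),\qquad\chi=\sum_{i\in\mathcal I}\chi_i,\qquad\Psi(y)=\sum_{j\in J}\zeta_j\,\chi(S_j(y)).$$
Each $\chi_i$ satisfies the hypotheses of Lemma 7, and $\|\chi_i\|_\infty,\|\chi\|_\infty\le CK^3$.

For $l\ne j$ in $J$, summing (4) over $i$ gives $|\int w\,\chi(S_j)\chi(S_l)|\le CK^6|l-j|^{-3}$. For $l=j$ the integral is at most $CK^6$. Hence
$$\int w\,|\Psi|^2\le CK^6\mathcal E. \tag{7}$$

**Decomposition of the error.** Summation by parts gives
$$A(y)-f(y)=f_0(y)+\frac1N\sum_{n}\sum_{l<N}1\{S_l(y)\ge u^n\}\,\{g(y,x^l,v^n)-g(y,x^{l+1},v^n)\},$$
where $f_0=N^{-1}\sum_ng(\cdot,x^N,v^n)-f$ is bounded in $C^3(U)$. Define
$$\phi_{jl}(y,v)=w(y)\,\langle\zeta_j,\ g(y,x^l,v)-g(y,x^{l+1},v)\rangle .$$
Each derivative of $\phi_{jl}$ is $O(b_jb_l)$. We have
$$N\int w\,\langle A-f,\Psi\rangle=N\int w\,\langle f_0,\Psi\rangle+\sum_{j\in J}\sum_{l<N}\Sigma_{jl},$$
where
$$\Sigma_{jl}=\sum_{i\in\mathcal I}\sum_n\int\phi_{jl}(y,v^n)\,\chi_i(S_j)\,1\{S_l\ge u^n\}\,dy .$$
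By (3), the term with $f_0$ is at most $CN^2K^3\ell^4\sum_{j\in J}b_j\le CK^3\delta^4\sqrt{\mathcal E}$ in absolute value.

**Terms with $l\ne j$.** On $U$ we have $|S_l-S_j|\le C_2|l-j|/N$. Call a pair $(i,n)$ *near* if $|u^n-z_i|\le(C_2+1)|l-j|/N$.

For a pair that is not near, the indicator is constant where $\chi_i(S_j)\ne0$, so (3) applies. There are at most $N^2$ such pairs. Each $i\in\mathcal I$ has its own captured point within $\ell$ of $z_i$, so by (6) there are at most $CKN|l-j|$ near pairs. We apply (4) to these. Altogether,
$$|\Sigma_{jl}|\le Cb_jb_lK^3\ell^4\Big(N^2+\frac{KN^4}{|l-j|^2}\Big)\le CK^4\delta^4\frac{b_jb_l}{|l-j|^2}.$$
The sum of $b_jb_l/|l-j|^2$ over distinct $j,l\in J$ is at most $C\mathcal E$. For $l\notin J$ we use $b_l\le\sqrt d$, and the sum is at most $C\sum_{j\in J}b_j/\mathrm{dist}(j,J^c)\le C\sqrt{\mathcal E}$. The terms with $l\ne j$ thus total at most $CK^4\delta^4(\mathcal E+\sqrt{\mathcal E})$ in absolute value.

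**Terms with $l=j$.** Let $F_j(\cdot,v)$ be the density of the image of $\phi_{jj}(y,v)\,dy$ under $S_j$. It vanishes outside $(0,1)$. Since $\partial_1S_j\le-c$, we may take $S_j$ as first coordinate on $U$. This shows that $F_j$ is smooth, with each derivative $O(b_j^2)$. By (5), $\iint F_j\ge2c_0b_j^2$.

The term $(i,n)$ of $\Sigma_{jj}$ equals $\int_{u^n}^\infty F_j(s,v^n)\chi_i(s)\,ds$. It is zero if $u^n$ lies to the right of $O_{i+1}$. It is $O(b_j^2K^3\ell^4)$ by (3) if $u^n$ lies to the left of $O_i$. If $i$ captures $u^n$, Taylor's formula at $z_i$ shows that it equals
$$\ell\int F_j(s,v^n)\beta_i^+(s)\,ds=\ell F_j(u^n,v^n)+O\big(b_j^2(\ell^2+K^3\ell^4)\big).$$
We sum these terms, restore the points that are not captured, and apply the Koksma–Hlawka inequality to $F_j$. This gives
$$\Sigma_{jj}\ge\delta b_j^2\{2c_0-C_3(\varepsilon+1/C_1+\delta)\}-CK^3\delta^4b_j^2,$$
where $C_3$ does not depend on $C_1$. Choose $C_1$ large and $\varepsilon$ small, so that the expression in braces is at least $c_0$ for all small $\delta$.

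**Conclusion.** Since $\mathcal E\ge1/K$, we have $\sqrt{\mathcal E}\le\sqrt K\,\mathcal E$. Therefore
$$N\int w\,\langle A-f,\Psi\rangle\ge\delta\mathcal E\,(c_0-CK^{9/2}\delta^3).$$
Take $\delta=c_1K^{-3/2}$ with $c_1$ small, so that the right-hand side is at least $c_0\delta\mathcal E/2$. The Cauchy–Schwarz inequality and (7) give $\int w|A-f|^2\ge cK^{-9}N^{-2}\mathcal E$. As $w$ is bounded, the theorem follows. ∎

### A.2 Lower bounds: Theorems 2 and 3

#### A.2.1 Preliminary computations

We first record the usual telescoping identity for particle filters. Let
$$e_0(\varphi)=\frac1N\sum_n\varphi(x_0^n)-m_0(\varphi),\qquad e_t(\varphi)=\frac1N\sum_n\varphi(x_t^n)-\sum_iW^i\,m_t\varphi(x_{t-1}^i).$$
Put $\varphi_T=G_{y_T}\varphi$, $\varphi_{t-1}=G_{y_{t-1}}m_t\varphi_t$ and $Z_{-1}^N=1$. Then
$$\frac{Z_{T-1}^N}N\sum_nG_{y_T}(x_T^n)\varphi(x_T^n)-Z_T\,\mathbb E[\varphi(x_T)\mid y_{0:T}]=\sum_{t=0}^TZ_{t-1}^N\,e_t(\varphi_t). \tag{8}$$
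The quantities $Z_t$, $Z_t^N$ and their inverses are at most $\exp\{C\sum_{s\le t}(1+|y_s|)\}$.

In the next two lemmas $y_{0:T-2}$ is fixed (it is empty if $T=1$), and $q$ is the law of $x_{T-1}$ given $y_{0:T-2}$. By (R2), its density is bounded above and away from zero. The quantities $\Delta$ and $\mathcal E$ refer to the particles at time $T-1$, which do not depend on $(y_{T-1},y_T)$. The quantity $\kappa$ refers to $u_T^{1:N}$.

**Lemma 8.** *For a regular model there exist $I$, $\varepsilon$ and $c$ with the following property. If $\Delta\le\varepsilon$, $D^\star(u_T^{1:N})\le\varepsilon$ and $K\ge\max(\kappa,1/\mathcal E)$, then the risk conditional on $y_{0:T-2}$ and on the point sets is at least $cK^{-9}N^{-2}\mathcal E$.*

*Proof.* Write $y=y_{T-1}$ and $y'=y_T$. Their conditional density is bounded below on bounded sets. We apply Theorem 1 in the space of square integrable functions of $y'\in B(0,1)$.

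For $x\in\mathcal X$ and $e\ne0$, let $\varrho(\varphi)=e\cdot\nabla(m_T\varphi)(x)$. This functional is continuous on $C^1(\mathcal X)$, vanishes on constants, and is non-zero by (R3). We use the following fact: a continuous functional on $C^1(\mathcal X)$ that vanishes on $G_{y'}$ for all $y'\in B(0,1)$ is zero. Indeed, differentiating at $y'=0$ shows that it vanishes on the polynomial multiples of $G_0$, and these are dense.

For the likelihood, take $g=G_{y'}(\Gamma_T(x,v))$ and $f=Z_T/Z_{T-1}^N$. The derivative of $\bar g$ along $e$ is $y'\mapsto\varrho(G_{y'})$, which is non-zero. The function $f$ is bounded in $C^3(U)$ uniformly over the particles. Moreover,
$$Z_T^N/Z_T-1=(A-f)\,Z_{T-1}^N/Z_T,$$
and the last ratio is bounded below.

For the mean, take $f=0$ and $g=G_{y'}(x')\{x'-\mu_T(y,y')\}$, where $x'=\Gamma_T(x,v)$. Then $|\mu_T^N-\mu_T|\ge c|A(y)(y')|$. Let $\pi$ be the law of $x_T$ given $y_{0:T-1}$. The derivative of $\bar g$ along $e$ is
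$$y'\mapsto\sigma^2\pi(G_{y'})\,\nabla_{y'}\{\varrho(G_{y'})/\pi(G_{y'})\}.$$
If it vanished, the fact above would give $\varrho=\lambda\pi$ for a constant $\lambda$. Testing on constants would give $\lambda=0$, which contradicts (R3). Theorem 1 thus applies in both cases. ∎

**Lemma 9.** *Under the assumptions of Theorem 2, fix $\varepsilon>0$ and a ball $B\subset\mathcal X$. For large $N$, the following hold together with probability at least $\frac12$:*

- *$\Delta\le\varepsilon$, $D^\star(u_T^{1:N})\le\varepsilon$ and $\kappa\le CNr_N$;*
- *$B$ contains at least $c/r_N$ particles of time $T-1$ at mutual distances at least $r_N^{1/d}$.*

*Proof.* Assume (V). Then $\mathbb E\,e_t(\varphi)^2\le r_N\|\varphi\|_\infty^2$. Apply (8) at time $T-1$, with the last weight function replaced by 1. It shows that $N^{-1}\sum_n\varphi(x_{T-1}^n)\to q(\varphi)$ in probability for bounded $\varphi$. By monotonicity, $\Delta\to0$ in probability. Likewise, (V) applied to a finite grid of boxes gives $D^\star(u_T^{1:N})\to0$ in probability. Applied to intervals of length $1/N$, it gives $\mathbb E\kappa\le1+Nr_N$.

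Partition $\mathcal X$ into equal dyadic cubes $Q$ of volume in $[r_N,2^dr_N)$, and let $N_Q$ count the particles in $Q$. Conditionally on the past, (R2) and (V) bound the mean of $N_Q$ by $CNr_N$ and its variance by $CN^2r_N^2$. Hence $\mathbb E\sum_QN_Q^2\le CN^2r_N$.

By Markov's inequality, with probability at least $\frac12$ the first assertion holds, $\sum_QN_Q^2\le CN^2r_N$, and $B$ contains at least $cN$ particles. By the Cauchy–Schwarz inequality, these particles occupy at least $c/r_N$ cubes. Keep the most numerous of the $2^d$ parity classes of occupied cubes, and one such particle in each. This gives the second assertion.

Now assume (D) and $T=1$. Then $\kappa\le\max_iN_i\le1+2Nr_N$. The empirical law of the particles converges weakly to $m_0$. For dyadic $s$, the set $\{h\le s\}$ has a null boundary by (H1), so $\Delta\to0$.

Every cube of volume greater than $2^dr_N$ contains a point of $u_0^{1:N}$. The map $\Gamma_0$ is Lipschitz, and it is onto because its image is compact and of full measure. Every point of $\mathcal X$ is therefore within $Cr_N^{1/d}$ of a particle. A maximal $r_N^{1/d}$-separated set of particles in $B$ thus has at least $c/r_N$ elements. ∎

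#### A.2.2 Proof of Theorem 2

Fix $y_{0:T-2}$, and take $I$ and $\varepsilon$ from Lemma 8. Choose a dyadic cube $Q^*$ with $I_{Q^*}\subset I$, and a ball $B$ in its interior.

On the event of Lemma 9, the path through the particles with index in $I$ visits $c/r_N$ points at mutual distances at least $r_N^{1/d}$. Its length is at least $cr_N^{1/d-1}$, and it has fewer than $N$ steps. Hence
$$\mathcal E\ge c\,r_N^{2/d-2}/N\ge c\,(Nr_N)^{-2}N^{1-2/d}.$$
Since $d\ge2$, Lemma 8 applies with $K=C(Nr_N)^2$. For large $N$, the risk conditional on $y_{0:T-2}$ is therefore at least $c(Nr_N)^{-20}N^{-1-2/d}$, where $c>0$ depends on $y_{0:T-2}$. Fatou's lemma completes the proof. ∎

#### A.2.3 Proof of Theorem 3

**The family.** Take $I$ and $\varepsilon$ from Lemma 8, whose constants depend on $\Gamma_0$ only through $m_0$. Choose a dyadic cube $Q^*$ such that $I_{Q^*}\subset I$ and $I_{Q^*}$ has length at most $\varepsilon/2$. Move the origin to the centre of $Q^*$, and take $b>0$ with $B(0,6b)\subset Q^*$.

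Let $\theta=(R,\tau)$, where $R$ is uniform on $SO(d)$ and $\tau$ is independent and uniform on $B(0,3b)$. We construct $\Phi_\theta$ equal to $x\mapsto Rx+\tau$ for $|x|\le2b$, and to the identity outside $B(0,6b)$.

Write $R=\exp(\Upsilon)$, with $\Upsilon$ skew-symmetric and of norm at most $\pi$. First apply $x\mapsto\exp\{\psi(|x|)\Upsilon\}x$, where the smooth function $\psi$ equals 1 on $[0,2b]$ and 0 beyond $3b$. This map rotates each centred sphere, so it preserves volume. Then apply the time-one flow of the divergence-free field
$$V_i(x)=\frac1{d-1}\sum_k\frac{\partial}{\partial x_k}\{\tilde\psi(x)(\tau_ix_k-\tau_kx_i)\},$$
where $\tilde\psi$ is smooth, equals 1 on $B(0,5b)$ and is supported in $B(0,6b)$. This field equals $\tau$ on $B(0,5b)$. The resulting maps are bounded in each $C^k$.

**Long steps.** Let $\mathcal P=u_0^{1:N}$ and $\rho=r_N^{1/d}$, with $N$ so large that $\rho\le b$. Suppose that $\mathcal P\cap B(0,b)$ contains $M$ points at mutual distances at least $\rho$. We claim that the particles $\Phi_\theta(\mathcal P)$ satisfy
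$$\mathbb E_\theta\,\mathcal E\ge(cM-C)\rho^2. \tag{9}$$

Let $\mathcal D$ be the union of the $M$ disjoint balls of radius $\rho/2$ around these points, with $\mathcal P$ removed. For $x\in\mathcal D$, put $\delta(x)=\mathrm{dist}(x,\mathcal P)\le\rho/2$. Let $\eta=1/(20d)$.

Say that $x$ *charges* a particle if that particle has its index in $I$, lies within $2\delta(x)$ of $\Phi_\theta(x)$, and either is the first particle with index in $I$ or is at distance at least $\eta\delta(x)/8$ from its predecessor. We show that each $x\in\mathcal D$ charges a particle with probability at least $c$.

Fix $x$ and write $\delta=\delta(x)$. Let $z\in\mathcal P$ be nearest to $x$, and put $z'=\Phi_\theta(z)$ and $\nu=R(z-x)/\delta$. The ball $B(z'-\delta\nu,\delta)$ is the image of $B(x,\delta)$, so it contains no particle. Let $\lambda$ be the power of two in $(\eta\delta/2,\eta\delta]$.

For a dyadic cube $Q$ of side $\lambda$, let $o$ be its centre and $Q_1$ the first of its $2^d$ subcubes along the curve. Let $e$ be the unit vector pointing from the centre of $Q_1$ to $o$. Consider the event that, for some such $Q\subset B(0,b)$,
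$$z'\in\mathrm{int}\,Q_1,\qquad|z'-o|\le\eta\lambda,\qquad|\nu-e|\le\eta .$$
The vector $\nu$ is uniform on the sphere. Given $R$, the point $z'$ has the constant density $1/\mathrm{vol}\,B(0,3b)$ on $B(0,b)$. The cubes in question cover $B(0,b/2)$. The event thus has probability at least a constant $c$ depending only on $d$.

On this event, let $z'+\xi$ be any particle in $Q_1$. Then $|\xi|\le\sqrt d\,\eta\delta/2$ and $|\xi+\delta\nu|\ge\delta$. It follows that $-\xi\cdot\nu\le|\xi|^2/(2\delta)$, and hence
$$-\xi\cdot e\le2\sqrt d\,\eta|\xi| .$$
Every $x'\in Q_1$ satisfies $(o-x')\cdot e\ge|o-x'|/\sqrt d$, which gives
$$-\xi\cdot e\ge|\xi|/\sqrt d-2\eta\lambda .$$
Together these imply $|\xi|\le3\sqrt d\,\eta\lambda$. All particles in $Q_1$ are therefore within $\lambda/4$ of $o$.

The first particle with index in $I_Q$ lies in $Q_1$, because $z'$ has its index in $I_{Q_1}$. Its predecessor, if there is one, lies outside the interior of $Q$. Their distance is at least $\lambda/4\ge\eta\delta/8$, so $x$ charges this particle.

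It remains to count. If $x$ charges $x^{j+1}$ with $j\in J$, then $|\Phi_\theta(x)-x^{j+1}|\le2\delta(x)\le Cb_j$. As $d\ge2$, the integral of $\delta(x)^{2-d}$ over such $x$ is at most
$$C\int_{|\xi|\le Cb_j}|\xi|^{2-d}\,d\xi\le Cb_j^2 .$$
For the first particle with index in $I$, the same integral is at most $C\rho^2$. Summing over particles and taking expectations gives
$$C(\mathbb E_\theta\,\mathcal E+\rho^2)\ge\int_{\mathcal D}\delta(x)^{2-d}\,dx\ge cM\rho^2,$$
which proves (9).

**Conclusion.** Apply Lemma 9 with $\Gamma_0=\mathrm{id}$, tolerance $\varepsilon/2$ and $B=B(0,b)$. Its event does not depend on $\theta$. The map $\Phi_\theta$ changes indices only within $I_{Q^*}$, so on this event $\Delta\le\varepsilon$ for every $\theta$.

By (9), for large $N$ we have $\mathbb E_\theta\,\mathcal E\ge c_2r_N^{2/d-1}\ge c_2$. Let $K$ be a constant larger than $2/c_2$ and than the bound on $\kappa$. Then
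$$\mathbb E_\theta[\mathcal E\,1\{\mathcal E\ge1/K\}]\ge\tfrac12c_2\,r_N^{2/d-1}.$$
Lemma 8 now gives $\mathbb E_\theta\,\mathcal R_N(\theta)\ge cN^{-2}r_N^{2/d-1}$. ∎

### A.3 Constructions: Theorems 4 and 5

#### A.3.1 The point sets

A $(t_0,m,s)$-net in base 2 is a set of $2^m$ points in $[0,1)^s$ with exactly $2^{t_0}$ points in each dyadic box of volume $2^{t_0-m}$. We use three known facts.

- Such nets exist for all $m\ge t_0$, with $t_0$ depending only on $s$ (Niederreiter, 1992, Chapter 4).
- Their discrepancy over axis-parallel boxes is $O(m^{s-1}2^{-m})$ (same reference).
- Nested uniform scrambling almost surely preserves the net property and makes each point uniform. The average of $f\in L_2$ then has variance at most $2^{t_0}3^s2^{-m}\{\int f^2-(\int f)^2\}$ (Owen, 1998).

Fix an integer $p\ge2$ and powers of two $2^{t_0}\le L\le M\le N$. Take a scrambled net of $M$ points in dimension $1+pd$. Keep its first coordinate $w$. Interlace the binary digits of the other coordinates $z_{j,a}$ to form $v\in[0,1)^d$:
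$$v_j=\sum_{a=1}^p\sum_{i\ge1}2^{-p(i-1)-a}\,\mathrm{digit}_i(z_{j,a}).$$
Interlacing preserves measure, and the preimage of a dyadic box is a dyadic box. The points $(w^k,v^k)$ thus form a net in dimension $1+d$ and obey the same variance bound.

Cut $[0,1)$ into *blocks* of length $L/M$, and into *strata* of length $L/N$. For each stratum $\mathcal S$, with left end $s_{\mathcal S}$, draw an independent uniform variable $\xi_{\mathcal S}$. For each of the $L$ values of $k$ such that $w^k$ lies in the block containing $\mathcal S$, include the point
$$\Big(s_{\mathcal S}+\frac LN\,\mathrm{frac}\big(Mw^k/L+\xi_{\mathcal S}\big),\ v^k\Big).$$
Label the resulting $N$ points at random.

**Lemma 10.** *This point set has $\kappa\le C$, satisfies the uniformity and variance requirements of (V) with $r_N=C/M$, and has $D^\star\le C(\log M)^d/M$. Moreover:*

(a) *For smooth $\varphi$, the average of $\varphi(v^k)$ over the $L$ net points of any block is within $CL^{1-p}$ of $\int\varphi$.*

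(b) *Let $X:[0,1)\to\mathcal X$ take at most $M'$ values, with $h\circ X$ non-decreasing, and let $g(x,v)$ be smooth. Then the point set integrates $g(X(u),v)$ with MSE at most $C\{(L/N)^2M'^{\,1-2/d}+L^{2-2p}\}$.*

*Proof.* In each block, the numbers $\mathrm{frac}(Mw^k/L)$ place $2^{t_0}$ points in each dyadic interval of length $2^{t_0}/L$. Hence $\kappa\le2^{t_0+1}$.

Given the shifts, the average of $f$ over the point set is the average over the net of a function $\tilde f(w,v)$, namely the mean of $f$ over the $N/M$ copies of $(w,v)$. We have $\int\tilde f=\int f$, and $\int\tilde f^2\le\int f^2$ by Jensen's inequality. This gives the uniformity and the variance bound.

An anchored box splits along its first coordinate into whole blocks, whole strata of one block, and part of one stratum. The errors on these three pieces are bounded by the errors of the net on one, one and two boxes respectively. This gives the discrepancy bound.

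(a) The $z$-coordinates of a block form a $(t_0,\log_2L,pd)$-net. Let $E_k$ be averaging over dyadic intervals of length $2^{-k}$, with $E_{-1}=0$. For $\mathbf k\in\mathbb N^{pd}$, let $\varphi_{\mathbf k}$ be the result of applying $E_{k_i}-E_{k_i-1}$ in each coordinate $i$ to $z\mapsto\varphi(v(z))$. Write $\|\mathbf k\|=\sum_ik_i$.

The map $v(z)$ is a sum of functions of single coordinates. Moving one coordinate within a dyadic interval of length $2^{1-k}$ moves $v$ by at most $C2^{-pk}$. Bounding mixed differences by derivatives therefore gives
$$\|\varphi_{\mathbf k}\|_\infty\le C\|\varphi\|_{C^{pd}}\,2^{-p\|\mathbf k\|},$$
and $\sum_{\mathbf k}\varphi_{\mathbf k}$ converges uniformly to $\varphi\circ v$. The net integrates $\varphi_{\mathbf k}$ exactly when $\|\mathbf k\|\le\log_2L-t_0$. The other terms total $O(L^{-p}(\log L)^{pd})=O(L^{1-p})$.

(b) Condition on the net. Each first coordinate is then uniform on its stratum. By (a), applied to $g(X(u),\cdot)$ for each $u$, the conditional bias is $O(L^{1-p})$.

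The strata contribute independently, and the contribution of $\mathcal S$ has range at most $C(L/N)\,\mathrm{diam}\,X(\mathcal S)$. Let $\lambda_{\mathcal S}$ be the diameter of $h(X(\mathcal S))$. These numbers sum to at most 1, and fewer than $M'$ of them are non-zero. By (H1) and Hölder's inequality,
$$\sum_{\mathcal S}\{\mathrm{diam}\,X(\mathcal S)\}^2\le C\sum_{\mathcal S}\lambda_{\mathcal S}^{2/d}\le CM'^{\,1-2/d}.$$
This bounds the conditional variance. ∎

#### A.3.2 Proof of Theorem 4

Let $\beta=\min\{\alpha,\epsilon/(T+1)\}$. Let $M$ and $L$ be the largest powers of two not exceeding $N^\alpha$ and $N^\beta$, and take $p\ge1+1/\beta$. Then $L^{1-p}\le C/N$. Use independent copies of the point set above, dropping the first coordinate at time 0. Lemma 10 gives (V), (D) and the bound on $\kappa$.

Let $M_t$ be the number of distinct particles at time $t$, so that $M_0\le M$. Equal particles are consecutive after sorting. The ancestor $X(u)$ selected by $u$ at time $t$ is therefore constant on each of $M_{t-1}$ intervals. Together with the blocks, these intervals cut $[0,1)$ into at most $M_{t-1}+M/L$ pieces. Each piece produces at most $L$ distinct particles. Thus $M_t\le LM_{t-1}+M$, and so $M_t\le(t+1)L^tM$.

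For smooth $\varphi$ and fixed data, apply Lemma 10(a) at time 0. At later times apply Lemma 10(b) to $g=\varphi\circ\Gamma_t$, conditionally on the past. For all $t\le T$ this gives
$$\mathbb E\,e_t(\varphi)^2\le CL^{T+1}N^{-2}M^{1-2/d}\le CN^{-2+\alpha(1-2/d)+\epsilon}.$$
Insert this in (8), with $\varphi=1$ for the likelihood and $\varphi(x)=x-\mu_T$ for the mean. The functions $\varphi_t$ are smooth, and only finitely many of their derivatives enter the constants. The constants are at most $\exp\{C\sum_t(1+|y_t|)\}$, which is integrable because the observations have Gaussian tails. ∎

#### A.3.3 Proof of Theorem 5

We use the point sets of Theorem 4 with $\alpha=1$ and $T=1$, for which $L^2\le N^\epsilon$. Let $\rho$ be a power of two within a factor 2 of $N^{-1/(d+1)}$.

Take the time-0 point set of size $N/4$, and call its points $z^i$. Let $o^i$ be the centre of the dyadic cube of side $\rho$ containing $z^i$, and let $\tilde z^i=2o^i-z^i$. Label the points so that $h(o^i)$ is non-decreasing. The new initial point set, in the order used for resampling, is
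$$z^1,\tilde z^1,\ \dots,\ z^{N/4},\tilde z^{N/4};\qquad\tilde z^1,z^1,\ \dots,\ \tilde z^{N/4},z^{N/4}.$$
At time 1, take an independent point set $(u^k,v^k)$ of size $N/2$. Use the $N$ points $(u^k/2,v^k)$ and $((1+u^k)/2,v^k)$.

At both times, the average of $f$ is an average over the smaller point set of a function with the same integral and no larger $L_2$ norm. After random labelling of the stored list, this gives (V) with $r_N=C/N$. The reflection complements all binary digits beyond a fixed position, so it preserves the net property before and after interlacing. Hence (D) holds at time 0, and Lemma 10(a) gives $e_0(\varphi)=O(1/N)$ for smooth $\varphi$. At time 1, (D) holds because the point set consists of two rescaled copies of the smaller one.

Let $g(z,v)=\varphi(\Gamma_1(\Gamma_0(z),v))$, and let $Y(u)$ be the listed point selected by $u$. Then $e_1(\varphi)$ is the error of the points $(u^k,v^k)$ in integrating
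$$F(u,v)=\tfrac12\,g\big(Y(u/2),v\big)+\tfrac12\,g\big(Y((1+u)/2),v\big).$$
Let $W^i$ and $\tilde W^i$ be the normalised weights of one copy of $z^i$ and of $\tilde z^i$. Each half of the list has total weight exactly $\frac12$. Both $Y(u/2)$ and $Y((1+u)/2)$ therefore belong to the $i$th pair on the same interval of values of $u$, of length $2(W^i+\tilde W^i)$. Put $X(u)=o^i$ on this interval.

The two selected points are reflections of each other, except on a subinterval of length $2|W^i-\tilde W^i|\le C\rho(W^i+\tilde W^i)$. The difference $F(u,v)-g(X(u),v)$ is $O(\rho)$ on these subintervals, whose total length is $O(\rho)$. Elsewhere it is $O(\rho^2)$, by Taylor's formula. Its squared $L_2$ norm is thus $O(\rho^3)$, so it is integrated with MSE $O(\rho^3/N)$.

Lemma 10(b) applies to $g(X(u),v)$ with $M'=\rho^{-d}$. Hence
$$\mathbb E\,e_1(\varphi)^2\le C\big(\rho^3/N+N^{-2+\epsilon}\rho^{2-d}\big)\le CN^{-1-3/(d+1)+\epsilon}.$$
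Identity (8) holds for any order of the particles, and we conclude as in the proof of Theorem 4. ∎
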